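# The Price of Privacy in Self-Play: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of differential privacy in self-play depends on the numbers $A\ge B$ of actions of the two players. For duality-gap regret in zero-sum Markov games, the best known algorithm pays an additive term of order $AB/\epsilon$, while single-agent arguments suggest $(A+B)/\epsilon$. We show that neither is correct when the whole record of recommendations must be private, as it is in existing count-based algorithms. For a fixed horizon and number of states, the price is $\widetilde\Theta(AB^{1/3}/\epsilon)$. The upper bound follows a path of randomly perturbed equilibria, and the lower bound hides a pointer-chasing problem in a matrix game. Under joint differential privacy, where each user's own recommendation stays hidden, the price falls to $\widetilde O(A/\epsilon)$ and is at least $\Omega(B/\epsilon)$. With $n$ actions per player, the two notions therefore cost $n^{4/3}/\epsilon$ and $n/\epsilon$. For one-step games our privacy terms are also tight in the number of states. For longer games our upper bounds are exponential in the horizon.

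## 1 Introduction

In self-play, a central agent recommends actions to both sides of a game and learns from the outcomes. When the players are people, the agent should not leak their data, and it should not give them exploitable policies while it learns. Qiao and Wang (2024) formalized this problem for zero-sum Markov games with $S$ states, horizon $H$ and $K$ episodes. Their algorithm DP-Nash-VI has regret
$$\widetilde O\big(\sqrt{H^3SABK}+H^3S^2AB/\epsilon\big).$$
It adds noise to a counter for every pair of actions, which is the source of the product $AB$ in the privacy term. The lower bound they state has privacy term $HS(A+B)/\epsilon$ and is adapted from the single-agent case. The gap between $AB$ and $A+B$ is the part of the problem that has no single-agent counterpart.

Two privacy guarantees must be distinguished. *Joint differential privacy* (JDP) protects a user against an observer of everyone else's recommendations. *Trace privacy* also lets the observer see what the agent prescribed for that user. For matrix games, trace privacy is ordinary differential privacy of the action sequence. DP-Nash-VI has this stronger guarantee, because its counters tolerate an arbitrary change of one trajectory. Luu (2026) recently showed that the two notions differ for bandits, and that the single-agent lower bound of Vietri et al. (2020) fails under JDP as stated.

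| Setting | Trace privacy | JDP |
|---|---|---|
| DP-Nash-VI | $\sqrt{H^3SABK}+H^3S^2AB/\epsilon$ | the same |
| **This paper**, $H=1$ | $\sqrt{SABK}+SAB^{1/3}/\epsilon$ | $\sqrt{SABK}+SA/\epsilon$ |
| **This paper**, any $H$ | $2^{O(H)}\big(S\sqrt{ABK}+S^2AB^{1/3}/\epsilon\big)$ | $2^{O(H)}\big(S\sqrt{ABK}+S^2A/\epsilon\big)$ |
| **This paper**, lower bound | $HSAB^{1/3}/\epsilon$ | $HSB/\epsilon$ |

*Table 1. Regret for $A\ge B$, omitting logarithms. The lower bounds hold for $K\ge SAB/\epsilon$, under the conditions in Sections 4 and 5.*

Call the *price of privacy* the smallest possible second term in a regret bound $\widetilde O(f\sqrt K+D/\epsilon)$, where $f$ is polynomial in $A$ and $B$.

**Question 1.1.** Does the price of privacy in self-play grow with the number of joint actions, with the number of individual actions, or at a rate in between?

**Our contributions.**

- We give an $\epsilon$-trace private algorithm whose privacy term is $\widetilde O(AB^{1/3}/\epsilon)$ for fixed $S$ and $H$ (Theorem 4.1). It plays Markov policies and needs no assumption on the transitions.
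- We prove that every trace private algorithm pays $\Omega(AB^{1/3}/\epsilon)$ (Theorem 4.2). A game is thus polynomially more expensive to privatize than the two single-agent problems of its players.
- Under JDP we reduce the privacy term to $\widetilde O(A/\epsilon)$ and show that this is optimal when $A$ and $B$ are comparable (Theorems 5.1 and 5.2).

### 1.1 Related work

Private regret minimization in tabular MDPs was developed by Vietri et al. (2020), Chowdhury and Zhou (2022) and Qiao and Wang (2023). For $A$-armed bandits the price of trace privacy is $\widetilde\Theta(A/\epsilon)$ (Sajed and Sheffet, 2019; Azize and Basu, 2022; Luu, 2026). The term "trace privacy" and the use of a hidden action to amplify privacy come from Luu (2026). Section 5 builds on that idea.

Duality-gap regret in self-play was studied by Bai and Jin (2020) and Liu et al. (2021). V-learning (Jin et al., 2021) avoids the product $AB$ in sample complexity, but it does not control the exploitability of the policies played during learning. Private saddle-point methods (Boob and Guzmán, 2021) likewise bound the error of the final output.

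Our solver is a form of objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012). We bound its privacy loss as a function of the output, as Redberg and Wang (2021) do for risk minimization. We handle data reuse through the link between privacy and generalization (Dwork et al., 2015), in the posterior form of Jung et al. (2020). The path is modeled on interior-point methods (Renegar, 1988), and cube-root iteration counts appear in other settings in Christiano et al. (2011) and Carmon et al. (2020). The lower bounds draw on pointer chasing (Nisan and Wigderson, 1993) and packing (Hardt and Talwar, 2010). Kornowski and Shamir (2024) prove lower bounds for matrix games in a model that charges for queries rather than for exploitability.

## 2 Problem Setup

### 2.1 Markov Games and Regret

A game has $S$ states, horizon $H$, and action sets $\mathcal A,\mathcal B$ for the max-player and the min-player. By symmetry we assume $A\ge B$. Rewards lie in $[0,1]$. Rewards and transitions are unknown and may be random and depend on the step. The initial state is drawn from a fixed distribution. This includes the model of Qiao and Wang (2024), which has known rewards and a fixed initial state.

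Before episode $k$ the agent chooses a Markov policy $\pi^k_h(\cdot\mid s)\in\Delta(\mathcal A\times\mathcal B)$ with marginals $\mu^k,\nu^k$. Let $V^{\dagger,\nu}$ and $V^{\mu,\dagger}$ be the values against best responses, and let $V^\star,Q^\star$ be the Nash values. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big[V_1^{\dagger,\nu^k}(s_1^k)-V_1^{\mu^k,\dagger}(s_1^k)\Big].$$

### 2.2 Differential Privacy in Multi-agent RL

We call the pair of players in episode $k$ *user $k$*. A user's data specify the states and rewards produced by every sequence of actions. Two user sequences are neighbors if they differ in one user.

To execute $\pi^k$, the agent draws a *prescription* $d^k_h(s)\sim\pi^k_h(\cdot\mid s)$, independently for all $(h,s)$. At step $h$ it recommends $d_h^k(s_h^k)$.

**Definition 2.1 (Trace privacy).** The agent is $\epsilon$-trace private if, between neighbors, the probability of any event about $(d^1,\dots,d^K)$ changes by a factor of at most $e^\epsilon$.

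**Definition 2.2 (JDP).** The agent is $\epsilon$-JDP if, between neighbors that differ in user $k$, the probability of any event about the actions recommended to the other users changes by a factor of at most $e^\epsilon$.

Trace privacy implies JDP, since the other users' actions are determined by their own data and the prescriptions.

Throughout, $0<\epsilon,\beta\le1$, $\epsilon_0=\epsilon/(6H)$ and $\iota=\log(30HSABK/(\beta\epsilon))$. The notation $\widetilde O$ hides a universal power of $\iota$. The letters $c$ and $C$ denote small and large universal constants.

## 3 Algorithm

We divide rewards by $H$, so that all values lie in $[0,1]$.

### 3.1 Stage problems and certificates

A *stage problem* assigns to each $(a,b)$ a random pair $0\le\underline y\le\overline y\le1$ with means $\underline Q_{ab}$ and $\overline Q_{ab}$. Put $W=\overline Q-\underline Q$. A *sample from* $\pi\in\Delta(\mathcal A\times\mathcal B)$ is a label $(a,b)\sim\pi$ together with a draw of its pair. If $\pi$ has marginals $\mu,\nu$, define
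$$\mathrm{gap}(\pi)=\max_a(\overline Q\nu)_a-\min_b(\underline Q^\top\mu)_b .$$

**Definition 3.1.** Let $\mu^0,\nu^0$ be fully mixed strategies, and put $p_a=\min\{1,A\mu^0_a\}$ and $p_b=\min\{1,B\nu^0_b\}$. The triple $(\mu^0,\nu^0,v)$ is a *certificate at level* $\Gamma\le1$ if, for all $a$ and $b$,
$$(\overline Q\nu^0)_a+\frac{\Gamma}{p_a}\le v+30\Gamma,\qquad (\underline Q^\top\mu^0)_b-\frac{\Gamma}{p_b}\ge v-30\Gamma. \tag{1}$$

A certificate may give an action little weight only if that action is correspondingly bad. Write $\pi_0=\mu^0\otimes\nu^0$. From (1), $\mathrm{gap}(\pi_0)\le60\Gamma$, and $p_x\ge\Gamma/61$ for every $x\in\mathcal A\sqcup\mathcal B$.

> **Algorithm 1: DP-Nash-Path**
>
> Each pair $(h,s)$ stores a level $\Gamma$ and a triple $(\mu^0,\nu^0,v)$. Initially $\Gamma=1$, the strategies are uniform and $v=0$. The pair publishes $\overline V_h(s)$ and $\underline V_h(s)$, the projections of $v\pm103\Gamma$ onto $[0,(H-h+1)/H]$. Set $\overline V_{H+1}=\underline V_{H+1}=0$.
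>
> All pairs repeat the following loop concurrently. Updates are made between episodes, in the order $h=H,\dots,1$.
>
> 1. Copy the current $\underline V_{h+1},\overline V_{h+1}$. Run Refine (Algorithm 2) on the stage problem in which a visit with reward $r$ and next state $s'$ gives $\underline y=r+\underline V_{h+1}(s')$ and $\overline y=r+\overline V_{h+1}(s')$, using the copies.
> 2. Whenever Refine requests $M$ samples from $\pi$, play $\pi$ at $(h,s)$ until a fresh private counter (Fact A.1) reports $M$ visits. Supply the first $M$ visits, or all of them if there were fewer.
> 3. If Refine returns a certificate, store it and halve $\Gamma$. If it returns an *explorer*, which is a policy for the stage problem, play it at $(h,s)$ for as long as the published values at step $h+1$ equal the copies.

### 3.2 The Refine procedure

Set $U=B^{2/3}$ and $m=\lceil\log_2(3/\Gamma)\rceil$. With sufficiently small constants, chosen in this order, put
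$$\theta=\frac c\iota,\qquad \sigma=\frac c\iota,\qquad \delta=\frac{c\,\theta}{\sqrt U},\qquad \gamma=\frac c{\iota^{5}}\min\Big\{\epsilon_0,\frac\Gamma U\Big\}.$$
Let $\rho_t=(1+\delta)^{t-L}$ for $t=1,\dots,L$, where $L$ is the least integer for which $\rho_1\le\Gamma/(61U)$. Then $L=O(\iota^2\sqrt U)$.

**The rank game.** Each player chooses an action and a *rank* in $\{0,\dots,m\}$. Rank $i$ must be used with probability $q_i=2^{-i}/(2-2^{-m})$. The uncertainty is resolved in favor of the higher rank, with ties going to the min-player. Precisely, put $Q^+=\overline Q+W$ and $Q^-=\underline Q-W$. The payoff matrix between ranks $i$ and $j$ is $Q^{ij}=Q^+$ if $i>j$, and $Q^{ij}=Q^-$ otherwise.

We represent strategies by vectors in
$$\mathcal K_\rho=\Big\{u=(u_{xi})>0:\ \sum_ap_au_{ai}=\sum_bp_bu_{bi}=\rho Uq_i\ \text{ for all } i\Big\}.$$
The probability of $(x,i)$ is $z_{xi}=p_xu_{xi}/(\rho U)$. Write $\mu_i=(z_{ai})_a$ and $\nu_i=(z_{bi})_b$, and put $\mu=\sum_i\mu_i$ and $\nu=\sum_i\nu_i$. The measure
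$$\sum_{i=1}^m\frac{\mu_i\otimes(\nu_{i-1}+\nu_i)}{3q_i} \tag{2}$$
has marginals at most $\mu$ and $\nu$. Adding the normalized product of the remainders extends it to a coupling $\pi^u$ of $\mu$ and $\nu$.

Define a skew-symmetric matrix $J$ and, for real multipliers $\lambda_i,\lambda_i'$, a vector $\Lambda$ by
$$J_{ai,bj}=-J_{bj,ai}=\frac{p_ap_bQ^{ij}_{ab}}{\theta\Gamma U},\qquad \Lambda_{ai}=\frac{p_a\lambda_i}{\theta\Gamma},\qquad\Lambda_{bi}=\frac{p_b\lambda'_i}{\theta\Gamma}.$$
All other entries of $J$ are zero. Put
$$\Delta=\sum_{i=1}^m\big[(\lambda_i-\lambda_{i-1})_++(\lambda'_i-\lambda'_{i-1})_+\big].$$

**The perturbed regularizer.** Let $\kappa_a=2U/(\theta A)$, $\kappa_b=2U/(\theta B)$ and $X=61e\cdot32^mU/\Gamma$. Let $g(u)=(1+u)^{-1/2}$. Let $f$ be the $C^2$ function that vanishes on $(-\infty,1]$ and has $f''(\xi)=(1-|\xi-2|)_+$. Define, coordinate by coordinate,
$$\psi_x(w)=\log\frac wX-\frac{\kappa_x}{w},\qquad \Psi^\rho_{xi}(u,\xi)=\frac{1-\rho}\theta+\psi_x\Big(\frac{32^iu}\rho\Big)+\xi g(u)+f(\xi)\big(1-g(u)\big).$$
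The function $\psi_x$ comes from an entropy and a logarithmic barrier. The noise $\xi$ is damped on large coordinates. The last term vanishes for typical noise and keeps $\Psi$ increasing in $u$ for all noise.

Step $t$ is confined to the box $\sqrt u<\sqrt{u^{t-1}}+2$, where $u^0=0$, by the coordinatewise barrier
$$\chi_t(u)=\frac{(\sqrt u-\sqrt{u^{t-1}}-1)_+^2}{\sqrt{u^{t-1}}+2-\sqrt u}.$$

**The estimator.** Batch $r$ consists of $M_r$ samples from a policy $\pi_r$, where
$$M_0=\Big\lceil\frac{2AB}{\theta\Gamma U\gamma}\Big\rceil,\qquad M_r=\Big\lceil\frac{8A}{\theta\Gamma\gamma}\Big\rceil\quad(r\ge1).$$
Fix $(a,b)$ and write $u_x=\sum_iu_{xi}$. Give the batches the weights
$$\omega_0=1,\qquad\omega_r=u^r_a+u^r_b+u^r_au^r_b\quad(r\ge1).$$
Let $I_t$ be the shortest interval ending at $t-1$ whose total weight $\Omega_t$ is at least $1$. With $y^+=2\overline y-\underline y$ and $y^-=2\underline y-\overline y$, set
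$$\widehat Q^\pm_{t,ab}=\sum_{r\in I_t}\frac{\omega_r}{\Omega_t}\cdot\frac1{M_r\pi_r(a,b)}\sum_{\substack{\text{samples of batch } r\\ \text{with label }(a,b)}}y^\pm .$$
The quantities $\omega_r,I_t,\Omega_t$ all depend on $(a,b)$. Let $\widehat J_t$ be $J$ with $\widehat Q_t^\pm$ in place of $Q^\pm$.

> **Algorithm 2: Refine**
>
> Request batch $0$ from $\pi_0$. For $t=1,\dots,L$:
>
> 1. Draw $\xi^t$ with independent Laplace coordinates of scale $\sigma$. Find $u^t\in\mathcal K_{\rho_t}$ in the box, and $\Lambda^t$, such that
> $$\widehat J_tu^t-\Lambda^t=\Psi^{\rho_t}(u^t,\xi^t)+\chi_t(u^t). \tag{3}$$
> 2. If $\Delta>\Gamma$, return the explorer $(1-\rho_t\Gamma/\Delta)\,\pi_0+(\rho_t\Gamma/\Delta)\,\pi^{u^t}$.
> 3. If $t=L$, return the certificate $\big(\mu,\nu,(\lambda_0-\lambda_0')/2\big)$.
> 4. Request batch $t$ from the product policy $\pi_t$ with marginals $(1-\rho_t/2)(\mu^0,\nu^0)+(\rho_t/2)(\mu,\nu)$.

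If $\Gamma<1/(2K)$, or $\min_xp_x<\Gamma/61$, or the box misses $\mathcal K_{\rho_t}$, the pair $(h,s)$ stops learning and keeps its current policy. These tests use only earlier outputs. With high probability they never apply.

**Proposition 3.2.** Suppose that Refine starts from a certificate at level $\Gamma\ge1/(2K)$ and receives fresh independent samples. It requests
$$\widetilde O\Big(\frac{AB}{\Gamma^2}+\frac{AB^{1/3}}{\epsilon_0\Gamma}\Big)$$
samples. With probability at least $1-e^{-2\iota}$, it returns either a certificate at level $\Gamma/2$ or an explorer $\pi$ with $\mathbb E_\pi W\ge\Gamma/18$. On the same event, the explorer and all requested policies have gap at most $73\Gamma$.

## 4 Main results

**Theorem 4.1 (Upper bound).** DP-Nash-Path is $\epsilon$-trace private. In every Markov game, with probability at least $1-\beta$,
$$\mathrm{Regret}(K)\le2^{O(H)}\cdot\widetilde O\Big(S\sqrt{ABK}+\frac{S^2AB^{1/3}}\epsilon\Big).$$
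For $H=1$ the bound is $\widetilde O\big(\sqrt{SABK}+SAB^{1/3}/\epsilon\big)$.

**Theorem 4.2 (Lower bound).** There is a universal $B_0$ such that the following holds for $A\ge B\ge B_0$ and $K\ge B_0SA/\epsilon$. For every $\epsilon$-trace private agent, some game with $S$ states and $H=1$ has
$$\mathbb E[\mathrm{Regret}(K)]\ge c\min\Big\{\frac{SAB^{1/3}}\epsilon,\ K^{1/3}\Big(\frac{SA}\epsilon\Big)^{2/3}\Big\}.$$
For $H\ge3$, the bound multiplied by $H-2$ holds for games with $S+6$ states, known rewards and a fixed initial state.

In particular, the minimax regret of one-step games is $\widetilde\Theta(SAB^{1/3}/\epsilon)$ whenever $SAB/\epsilon\le K\le SAB^{-1/3}/\epsilon^2$.

A larger leading term cannot buy a smaller privacy term. At $K=\lceil SAB/\epsilon\rceil$, any term $f\sqrt K$ with polynomial $f$ is negligible once $\epsilon$ is a small enough inverse polynomial. For fixed $S$ and $H$, the answer to Question 1.1 under trace privacy is therefore $\widetilde\Theta(AB^{1/3}/\epsilon)$.

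## 5 A variant for Joint DP

Under JDP the observer does not see the label of a user's sample, so the privacy loss can be averaged over that label. A single batch then serves the whole path. We make four changes.

1. Set $U=1$ and $\gamma=c\,\iota^{-7}\min\{\Gamma,B\epsilon_0\}$.
2. Request only batch $0$, and take $I_t=\{0\}$ for every $t$.
3. Replace $\sqrt{u^{t-1}}$ by the constant $9$ in the box and in $\chi_t$.
4. Put every visit made before the counter stops into the batch. The estimator still divides by $M_0$.

**Theorem 5.1.** This variant is $\epsilon$-JDP. With probability at least $1-\beta$,
$$\mathrm{Regret}(K)\le2^{O(H)}\cdot\widetilde O\big(S\sqrt{ABK}+S^2A/\epsilon\big).$$
For $H=1$ the bound is $\widetilde O\big(\sqrt{SABK}+SA/\epsilon\big)$.

**Theorem 5.2.** Let $A\ge B\ge B_0$ and $K\ge SB^2/\epsilon$. For every $\epsilon$-JDP agent, some game with $S$ states and $H=1$ has $\mathbb E[\mathrm{Regret}(K)]\ge cSB/\epsilon$. The extension to $H\ge3$ in Theorem 4.2 also applies.

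For example, take $n\times n$ matrix games with $\epsilon=n^{-2}$ and $K=n^4$. The minimax regret is $\widetilde\Theta(n^{10/3})$ under trace privacy and $\widetilde\Theta(n^3)$ under JDP.

### 5.1 Some discussions

Our results settle the dependence of the privacy term on the action sets, except under JDP when $A\gg B$. They do not settle the other parameters. For $H\ge2$, our upper bounds are exponential in $H$, their leading term has one more factor $\sqrt S$ than that of DP-Nash-VI, and their privacy term exceeds the lower bound by a factor $S$. They improve on DP-Nash-VI when the action sets are large and the privacy term dominates. We do not improve the factor $\sqrt{AB}$ in the leading term. As is common for objective perturbation, the privacy proof assumes that (3) is solved exactly.

## 6 Proof overview

**Step (1): charge each sample for its actual influence.** At step $t$, a sample with label $(a,b)$ loses privacy in proportion to $\omega_t/\Omega_t$. The next batch supplies new samples with that label in proportion to $\omega_t$. The sliding window therefore retires each sample after a bounded total loss, however many steps have used it.

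**Step (2): keep the path inside the boxes.** In the coordinates $\sqrt u$, the path has length $\widetilde O(\sqrt U)$ for fixed noise. Redrawing the noise can move the solution far in Euclidean norm. However, each coordinate of $\sqrt u$ is a Lipschitz function of the noise, so it concentrates. Hence $\widetilde O(\sqrt U)$ steps suffice. The first batch costs about $AB/(U\epsilon)$ in regret, and each later batch costs about $A/\epsilon$. The sum $B/U+\sqrt U$ is balanced at $U=B^{2/3}$.

**Step (3): keep the stage problem zero-sum.** Optimistic value iteration solves a general-sum game $(\overline Q,\underline Q)$, but Steps (1) and (2) need skew-symmetry. The rank game is zero-sum. Its equilibrium either has small gap or yields a correlated policy that visits uncertain next states.

**The lower bound.** We hide a chain of $B^{1/3}$ columns among decoys. A column is exploitable until its successor is also played, and finding the successor privately takes about $A/\epsilon$ plays. The agent must either pay for most links one after another, or remain exploitable by about $B^{-2/3}$ for $AB/\epsilon$ episodes.

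## 7 Conclusion

For a fixed horizon and number of states, the price of trace privacy in self-play is $\widetilde\Theta(AB^{1/3}/\epsilon)$. Hiding each user's own recommendation removes the factor $B^{1/3}$. The main remaining problem is to obtain these rates with polynomial dependence on the horizon and linear dependence on the number of states.

## References

- Azize, Basu (2022). When privacy meets partial information: a refined analysis of differentially private bandits. NeurIPS.
- Bai, Jin (2020). Provable self-play algorithms for competitive reinforcement learning. ICML.
- Bobkov, Ledoux (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Relat. Fields.
- Boob, Guzmán (2021). Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems. arXiv:2104.02988.
- Carmon, Jambulapati, Jiang, Jin, Lee, Sidford, Tian (2020). Acceleration with a ball optimization oracle. NeurIPS.
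- Chaudhuri, Monteleoni, Sarwate (2011). Differentially private empirical risk minimization. JMLR.
- Chowdhury, Zhou (2022). Differentially private regret minimization in episodic Markov decision processes. AAAI.
- Christiano, Kelner, Mądry, Spielman, Teng (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Preserving statistical validity in adaptive data analysis. STOC.
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy.*
- Freedman (1975). On tail probabilities for martingales. Ann. Probab.
- Hardt, Talwar (2010). On the geometry of differential privacy. STOC.
- Jin, Liu, Wang, Yu (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Jung, Ligett, Neel, Roth, Sharifi-Malvajerdi, Shenfeld (2020). A new analysis of differential privacy's generalization guarantees. ITCS.
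- Kifer, Smith, Thakurta (2012). Private convex empirical risk minimization and high-dimensional regression. COLT.
- Kornowski, Shamir (2024). The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
- Liu, Yu, Bai, Jin (2021). A sharp analysis of model-based reinforcement learning with self-play. ICML.
- Luu (2026). The price of joint differential privacy in bandits. arXiv:2612.44592.
- Nisan, Wigderson (1993). Rounds in communication complexity revisited. SIAM J. Comput.
- Qiao, Wang (2023). Near-optimal differentially private reinforcement learning. AISTATS.
- Qiao, Wang (2024). Differentially private reinforcement learning with self-play. arXiv:2404.07559.
- Redberg, Wang (2021). Privately publishable per-instance privacy. NeurIPS.
- Renegar (1988). A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Program.
- Rockafellar (1970). On the maximality of sums of nonlinear monotone operators. Trans. AMS.
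- Sajed, Sheffet (2019). An optimal private stochastic-MAB algorithm based on optimal private stopping rule. ICML.
- Vietri, Balle, Krishnamurthy, Wu (2020). Private reinforcement learning with PAC and regret guarantees. ICML.

## Appendix A. Standard tools

**Fact A.1** (AboveThreshold; Dwork and Roth, 2014, Theorems 3.23 and 3.24). For a stream of at most $K$ bits and a target $M$, there is a randomized stopping rule with two properties. Changing one bit changes the probability of any sequence of answers by a factor of at most $e^{\epsilon_0}$. With probability $1-e^{-2\iota}$ over its noise, it does not stop before the count reaches $M$, and it stops before the count exceeds $M+C\iota/\epsilon_0$.

**Fact A.2** (Bobkov and Ledoux, 1997). If $\xi$ has independent Laplace coordinates of scale $\sigma$, and $F$ is $1$-Lipschitz in Euclidean norm, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|>s)\le Ce^{-cs/\sigma}$.

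**Fact A.3** (Rockafellar, 1970). In finite dimensions, the sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator with bounded domain is onto.

**Fact A.4** (Freedman, 1975). Suppose a martingale starts at zero, has increments bounded by $R$, and has total conditional variance at most $V$. With probability $1-2e^{-s}$, its final value is at most $C(\sqrt{Vs}+Rs)$ in absolute value. Also, for adapted $Y_k\in[0,1]$, with probability $1-e^{-s}$ we have $\sum_k\mathbb E[Y_k\mid\text{past}]\le2\sum_kY_k+Cs$.

## Appendix B. Proof of main theorems

### B.1 Properties of the regularizer

Put $\kappa^\rho_{xi}=\rho\kappa_x32^{-i}$, so that $\sum_{x,i}\kappa^\rho_{xi}\le5U/\theta$. We have $f(\xi)\ge\xi-2$, both $f'$ and $f''$ lie in $[0,1]$, and $(1+u)^{-3/2}\le1/(2u)$. Differentiating gives, for all $u>0$ and all real $\xi$,
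$$\partial_u\Psi\ge\frac1{2u}+\frac{\kappa^\rho_{xi}}{u^2},\qquad \partial_\xi\Psi\ge g(u),\qquad|\partial^2_\xi\Psi|\le1,\qquad|\partial_u\partial_\xi\Psi|\le\frac1{2u}. \tag{4}$$

If $u\in\mathcal K_\rho$, then $w=32^iu_{xi}/\rho$ is at most $X/e$. Also $\log(X/w)\le\log(X/\kappa_x)+\kappa_x/w$, and $\log(X/\kappa_x)\le C\iota$. By the choice of $\theta$, for every $|\eta|\le1$,
$$\frac{\kappa_x}w\le-\psi_x(w)-\eta\le\frac1{100\theta}+\frac{2\kappa_x}w. \tag{5}$$

Let $\mathcal T$ be the linear space parallel to $\mathcal K_\rho$. Then $\Lambda$ ranges over $\mathcal T^\perp$. Each coordinate of $\Psi+\chi_t$ is a strictly increasing bijection from an open interval onto $\mathbb R$, and $\widehat J_t$ is skew-symmetric. By Fact A.3 and strict monotonicity, (3) has exactly one solution for all data and all noise, provided the box meets $\mathcal K_{\rho_t}$. The same holds without the box and the barrier.

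### B.2 Properties of private estimations

**Lemma B.1.** Let $E$ be skew-symmetric. Replacing $\widehat J_t$ by $\widehat J_t+E$ changes the log-density of the solution of (3) at $(u,\Lambda)$ by at most
$$\frac5\sigma\sum_{\alpha,\alpha'}|E_{\alpha\alpha'}|\,(1+u_\alpha)\,u_{\alpha'},$$
where $\alpha$ and $\alpha'$ range over the pairs $(x,i)$.

*Proof.* By (4), every feasible $(u,\Lambda)$ arises from exactly one $\xi$, whatever the matrix is. Let $D=\mathrm{diag}(\partial_u\Psi+\chi_t')$, so $D_{\alpha\alpha}\ge1/(2u_\alpha)$. Differentiating (3) gives
$$\mathrm{diag}(\partial_\xi\Psi)\,d\xi=-(D-\widehat J_t)\,du-d\Lambda .$$
The right side is block triangular with respect to $\mathcal T\oplus\mathcal T^\perp$. So the density is a constant, independent of the matrix, times
$$\det\nolimits_{\mathcal T}(D-\widehat J_t)\prod_\alpha\frac{e^{-|\xi_\alpha|/\sigma}}{\partial_\xi\Psi_\alpha}.$$
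Here $\det_{\mathcal T}$ is the determinant of the compression to $\mathcal T$. It is positive, because the symmetric part of the compression is positive definite.

Let $G$ be the inverse of the compression, extended by zero on $\mathcal T^\perp$. If $x=Gy$, then $x^\top Dx=x^\top y$ by skew-symmetry. Hence $\|D^{1/2}GD^{1/2}\|\le1$, and $|G_{\alpha\alpha'}|\le2\sqrt{u_\alpha u_{\alpha'}}$.

Now move the matrix at unit speed in direction $E$, keeping $(u,\Lambda)$ fixed. Then $|\dot\xi_\alpha|\le|(Eu)_\alpha|/g(u_\alpha)$. The logarithm of the product changes at rate at most $\sum_\alpha|\dot\xi_\alpha|\,(1/\sigma+1/g(u_\alpha))$. By (4), the log-determinant changes at rate
$$|\mathrm{tr}\,G(\dot D-E)|\le\sum_\alpha|\dot\xi_\alpha|+2\sum_{\alpha,\alpha'}|E_{\alpha\alpha'}|\,u_{\alpha'}.$$
Since $g^{-2}=1+u$ and $\sigma\le1$, integrating along the segment proves the lemma. ∎

Let $\mathcal O$ be the sequence of solutions $(u^t,\Lambda^t)$ in one run of Refine. It determines all policies, weights and windows. For given batches, call the product of the successive conditional densities the *likelihood* of $\mathcal O$.

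**Lemma B.2.** For every $\mathcal O$ and all batches, adding or deleting one sample changes the log-likelihood by at most $C\iota^4\gamma\le\epsilon_0$.

*Proof.* Suppose the sample has label $(a,b)$ and lies in batch $r$. We have $\pi_0(a,b)\ge p_ap_b/(AB)$. For $r\ge1$, since $A\ge B\ge U$,
$$\pi_r(a,b)\ge\frac{p_ap_b}4\Big(\frac1A+\frac{u^r_a}U\Big)\Big(\frac1B+\frac{u^r_b}U\Big)\ge\frac{p_ap_b\,\omega_r}{4AU}.$$
Recall that $|y^\pm|\le2$. By the choice of $M_r$, the sample contributes at most $\gamma/\Omega_t$ to each entry of the $(a,b)$ blocks of $\widehat J_t$. It contributes nothing unless $r\in I_t$. By Lemma B.1, its total effect is at most
$$\frac{5(m+1)\gamma}\sigma\sum_{t:\,r\in I_t}\frac{\omega_t}{\Omega_t}.$$

The steps in this sum form an interval $r+1,\dots,t^\star$. Minimality of $I_{t^\star}$ gives $\omega_{r+1}+\dots+\omega_{t^\star-1}<1$. So the terms other than the last sum to less than $1$.

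For the last term, the box gives $u^t_{xi}\le2u^{t-1}_{xi}+8$. Also $1+\omega_t=(1+u^t_a)(1+u^t_b)$ and $\Omega_t\ge\max\{1,\omega_{t-1}\}$. Therefore, for every $t\ge1$,
$$\omega_t/\Omega_t\le Cm^2. \tag{6}$$
The lemma follows because $m\le C\iota$ and $1/\sigma\le C\iota$. ∎

**Lemma B.3.** Put $e^t=(J-\widehat J_t)u^t$. With fresh independent samples, with probability $1-e^{-3\iota}$, every step has $\|e^t\|_\infty\le c'/\sqrt U$. The constant $c'$ tends to zero with the constant in $\gamma$.

*Proof.* Let $P_r$ be the law of a sample from $\pi_r$. Condition on $\mathcal O$. By Bayes' rule and Lemma B.2, given all other samples, a sample of batch $r$ has density between $e^{-\epsilon_1}$ and $e^{\epsilon_1}$ with respect to $P_r$, where $\epsilon_1=2C\iota^4\gamma\le1$. By averaging, the same holds given only the earlier samples.

The coordinate $(\widehat J_tu^t)_{ai}$ is a sum of terms $F_r(\zeta)$ over the samples $\zeta$, where the functions $F_r$ are determined by $\mathcal O$. By (6), $|F_r|\le Cm^2\gamma$. Summing over the samples, we have
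$$\sum\mathbb E_{P_r}F_r=(Ju^t)_{ai},\qquad\sum\mathbb E_{P_r}|F_r|\le\sum_b\frac{2p_ap_bu_b^t}{\theta\Gamma U}\le\frac2{\theta\Gamma}.$$
Apply Fact A.4 under the conditional law. It gives
$$|e^t_{ai}|\le C\Big(\frac{\epsilon_1}{\theta\Gamma}+\sqrt{\frac{m^2\gamma\iota}{\theta\Gamma}}+m^2\gamma\iota\Big)\le\frac{c'}{\sqrt U}.$$
The coordinates $(b,j)$ are handled in the same way. A union bound finishes the proof. ∎

### B.3 The rank game

**Lemma B.4.** Assume (1). Let $\rho\le1$ and $u\in\mathcal K_\rho$, and suppose that
$$(Ju-\Lambda)_{xi}=\frac{1-\rho}\theta+\psi_x(32^iu_{xi}/\rho)+\eta_{xi},\qquad\|\eta\|_\infty\le1 .$$

(a) We have $\|u\|_1\le U(71+2\Delta/\Gamma)$. For $\tau\in[0,1]$, any policy with marginals $(1-\tau\rho)(\mu^0,\nu^0)+\tau\rho(\mu,\nu)$ has gap at most $71\Gamma+2\tau\Delta$.

(b) We have $\rho\,\mathbb E_{\pi^u}W\ge\Delta/18$.

(c) If $\rho=1$ and $\Delta\le\Gamma$, then $(\mu,\nu,(\lambda_0-\lambda_0')/2)$ is a certificate at level $\Gamma/2$.

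*Proof.* Define payoffs and slacks by
$$F_{ai}=\sum_j(Q^{ij}\nu_j)_a,\qquad F_{bj}=-\sum_i\big((Q^{ij})^\top\mu_i\big)_b,\qquad s_{xi}=-\frac{\theta\Gamma}{p_x}\Big(\psi_x(32^iu_{xi}/\rho)+\eta_{xi}\Big).$$
The slacks are nonnegative by (5). The hypothesis reads
$$\rho F_{ai}+s_{ai}=\lambda_i+(1-\rho)\Gamma/p_a,\qquad\rho F_{bi}+s_{bi}=\lambda'_i+(1-\rho)\Gamma/p_b. \tag{7}$$
Put $\Pi=\sum z_{xi}/p_x=\|u\|_1/(\rho U)$ and $R=\sum z_{xi}s_{xi}$. The upper bound in (5) gives $R\le\Gamma\Pi/100+9\Gamma$. Multiply (7) by $z_{xi}$ and sum. The payoffs cancel, which leaves
$$\sum_iq_i(\lambda_i+\lambda_i')=R-(1-\rho)\Gamma\Pi. \tag{8}$$

At the top rank, $F_{bm}=-((Q^-)^\top\mu)_b$ and $F_{am}=(Q^+\nu)_a-3(W\nu_m)_a$. Since $3q_m\le\Gamma$,
$$\rho(Q^+\nu)_a\le\lambda_m+\Gamma+(1-\rho)\frac\Gamma{p_a},\qquad-\rho\big((Q^-)^\top\mu\big)_b\le\lambda'_m+(1-\rho)\frac\Gamma{p_b}. \tag{9}$$

(a) Put $G=\lambda_m+\lambda'_m+\Gamma$. Average the inequalities (9) under $\mu^0$ and $\nu^0$ and add them. Use $Q^+\ge\underline Q$, $Q^-\le\overline Q$ and (1), together with $\sum_a\mu^0_a/p_a\le2$ and $\sum_b\nu^0_b/p_b\le2$. This gives $\rho\Gamma\Pi\le G+60\Gamma$.

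For every $i$ we have $\lambda_m+\lambda_m'\le\lambda_i+\lambda_i'+\Delta$. So (8) gives $G\le\Gamma+\Delta+R-(1-\rho)\Gamma\Pi$. Combining the two bounds yields $\Gamma\Pi\le70\Gamma+\Delta+\Gamma\Pi/100$. Hence
$$\Gamma\Pi\le71\Gamma+2\Delta,\qquad R\le9.71\Gamma+\Delta/50,\qquad G\le11\Gamma+2\Delta .$$
The first of these bounds $\|u\|_1$.

Now add $1-\rho$ times (1) to (9), using $Q^+\ge\overline Q$ and $Q^-\le\underline Q$. The terms $\Gamma/p_x$ cancel, so the gap at $\tau=1$ is at most $60\Gamma+G$. Convexity of the gap handles the other values of $\tau$.

(b) For $i\ge1$,
$$F_{ai}-F_{a,i-1}=3(W\nu_{i-1})_a,\qquad F_{bi}-F_{b,i-1}=3(W^\top\mu_i)_b .$$
Suppose $z_{ai}\ge z_{a,i-1}/4$. Then the argument of $\psi_a$ grows by a factor of at least $8$ from rank $i-1$ to rank $i$. Since $\log8>2$, we get $s_{ai}\le s_{a,i-1}$. Then (7) gives $\lambda_i-\lambda_{i-1}\le3\rho(W\nu_{i-1})_a$.

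The remaining actions have $\mu_i$-mass at most $q_{i-1}/4=q_i/2$. Since $W\ge0$,
$$(\lambda_i-\lambda_{i-1})_+\le6\rho\,\mu_i^\top W\nu_{i-1}/q_i .$$
In the same way, $(\lambda'_i-\lambda'_{i-1})_+\le6\rho\,\mu_i^\top W\nu_i/q_i$. Sum over $i$ and compare with (2).

(c) At rank $0$, the lower bound in (5) gives
$$(Q^-\nu)_a+\frac{2\Gamma}{A\mu(a)}\le\lambda_0,\qquad-\big((Q^+)^\top\mu\big)_b+\frac{2\Gamma}{B\nu(b)}\le\lambda'_0 .$$
Note that $\overline Q=\frac23Q^++\frac13Q^-$ and $\underline Q=\frac13Q^++\frac23Q^-$. Combine the last display with (9), using $\lambda_m\le\lambda_0+\Gamma$ and $\lambda_m'\le\lambda'_0+\Gamma$. If $p'$ denotes the weights that Definition 3.1 assigns to $(\mu,\nu)$, we obtain
$$(\overline Q\nu)_a+\frac{\Gamma}{2p'_a}\le\lambda_0+2\Gamma,\qquad-(\underline Q^\top\mu)_b+\frac\Gamma{2p'_b}\le\lambda'_0+2\Gamma .$$
It remains to show that $\lambda_0+\lambda_0'\le26\Gamma$. Averaging (9) under $\mu$ and $\nu$ gives $G\ge0$. So $\lambda_i+\lambda_i'\ge-2\Gamma$ for every $i$. Since $q_0\ge1/2$ and $R\le10\Gamma$, equation (8) gives $\lambda_0+\lambda_0'\le22\Gamma$. ∎

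### B.4 Following the path

Write $d(u,u')=\|\sqrt u-\sqrt{u'}\|_2$. Products and minima of vectors are coordinatewise.

**Lemma B.5.** Let $u,u'\in\mathcal K_\rho$, and let $\chi$ be coordinatewise nondecreasing. Suppose that
$$Ju'-\Lambda'=\Psi^\rho(u',\xi)+\chi(u'),\qquad Ju-\Lambda=\Psi^\rho(u,\xi)+\chi(u)+e+e^\circ,$$
where $\|e\|_\infty\le1$ and $|e^\circ_{xi}|\le\delta'\kappa^\rho_{xi}/u_{xi}$ for some $0\le\delta'\le1/2$. Then
$$d(u,u')\le2\big\|\sqrt{\min(u,u')}\;e\big\|_2+\delta'\sqrt{5U/\theta}.$$

*Proof.* Subtract the equations and take the inner product with $u-u'\in\mathcal T$. The terms with $J$, $\Lambda$ and $\Lambda'$ vanish, and the term with $\chi$ is nonnegative.

In each coordinate put $y=|\sqrt u-\sqrt{u'}|$ and $r=u'/u$. By (4) and the inequality $(u-u')\log(u/u')\ge4y^2$,
$$\sum\Big[2y^2+\kappa^\rho\frac{(r-1)^2}r\Big]\le\sum\Big[y\big(2\sqrt{\min(u,u')}+y\big)|e|+\delta'\kappa^\rho|r-1|\Big].$$
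Considering $r\le2$ and $r>2$ separately shows that $\delta'|r-1|-(r-1)^2/r\le\delta'^2$. By Cauchy–Schwarz,
$$d^2\le2d\,\big\|\sqrt{\min(u,u')}\,e\big\|_2+5\delta'^2U/\theta,$$
which implies the claim. ∎

**Proof of Proposition 3.2.** The number of samples is $\widetilde O\big((AB/U+A\sqrt U)/(\Gamma\gamma)\big)$. This is the stated bound because $U=B^{2/3}$.

*Concentration.* Let $u^\star_t(\xi)\in\mathcal K_{\rho_t}$ solve $Ju-\Lambda=\Psi^{\rho_t}(u,\xi)$, with the true matrix and no box. This function does not depend on the samples. On the cube $\|\xi\|_\infty\le1/2$, the noise term of $\Psi$ is $\xi g(u)$. Apply Lemma B.5 with $e=(\xi-\xi')g(u)$. Since $\sqrt u\,g(u)\le\min\{1,\sqrt u\}$, any $\xi,\xi'$ in the cube satisfy
$$d\big(u_t^\star(\xi),u_t^\star(\xi')\big)\le2\min\Big\{\|\xi-\xi'\|_2,\ \|u_t^\star(\xi)\|_1^{1/2}\Big\}. \tag{10}$$
Apply Fact A.2 to each coordinate of $\sqrt{u^\star_t}$, composed with projection onto the cube. The vectors $\xi^{t-1}$ and $\xi^t$ have the same law. So, with probability $1-e^{-3\iota}$, all the $\xi^t$ lie in the cube and, for all $t\ge2$,
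$$\Big\|\sqrt{u^\star_t(\xi^{t})}-\sqrt{u^\star_t(\xi^{t-1})}\Big\|_\infty\le\frac14 . \tag{11}$$
We work on this event and that of Lemma B.3.

*Induction.* We claim that every step that is reached is feasible and has $\chi_t(u^t)=0$. Lemma B.4 then applies at that step, with $\eta=\xi^tg(u^t)+e^t$. For $t=1$ the claim holds because $u\le1$ on $\mathcal K_{\rho_1}$.

Suppose the claim holds at step $t-1$ and the run continues. Then $\Delta\le\Gamma$ at that step, so $\|u^{t-1}\|_1\le73U$. Put $\tilde u=(1+\delta)u^{t-1}\in\mathcal K_{\rho_t}$. Scaling $u$ and $\rho$ together leaves the argument of $\psi_x$ unchanged. Therefore
$$J\tilde u-(1+\delta)\Lambda^{t-1}-\Psi^{\rho_t}(\tilde u,\xi^{t-1})=(1+\delta)e^{t-1}+\delta\,\Psi^{\rho_{t-1}}(u^{t-1},\xi^{t-1})+\frac{\delta\rho_{t-1}}\theta+\xi^{t-1}\big(g(u^{t-1})-g(\tilde u)\big).$$
By (5), the right side has the form $e+e^\circ$ of Lemma B.5, with $\|e\|_\infty\le2c'/\sqrt U+4\delta/\theta$ and $\delta'=2\delta$. Also $d(u^{t-1},\tilde u)\le\delta\sqrt{73U}$. By the choice of constants,
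$$d\big(u^{t-1},u^\star_t(\xi^{t-1})\big)\le\frac14 .$$

Now (10) and (11) give
$$\|u^\star_t(\xi^t)\|_1^{1/2}\le27\sqrt U,\qquad \sqrt{u^\star_t(\xi^t)}\le\sqrt{u^{t-1}}+\frac12 .$$
So $u_t^\star(\xi^t)$ lies in the box and $\chi_t$ vanishes there. In particular, step $t$ is feasible. Lemma B.5, with $\chi=\chi_t$ and $e=e^t$, gives $d(u^t,u^\star_t(\xi^t))\le54c'\le1/4$. Hence $\sqrt{u^t}\le\sqrt{u^{t-1}}+3/4$, which proves the claim.

*Conclusion.* Lemma B.4(a) with $\tau=1/2$ bounds the gap of each requested policy. With $\tau=\Gamma/\Delta$ it bounds the gap of the explorer. Parts (b) and (c) give the remaining assertions. ∎

### B.5 Proof of Theorem 4.1

**Privacy.** Consider the transcript of all prescriptions, counter answers and solutions of (3). It determines every policy and every published value. Together with a user's data, it determines that user's trajectory.

The density of the transcript is the product of the prescription probabilities, the probabilities of the counter answers, and the likelihoods of the runs of Refine. For a fixed transcript, the prescription probabilities do not depend on the data. Changing one user deletes $H$ visits and adds $H$ visits. Each such operation changes at most one bit of one counter. It changes at most one batch, by at most one deletion and one insertion. By Fact A.1 and Lemma B.2, the log-density changes by at most $2H\cdot3\epsilon_0=\epsilon$.

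**Valid intervals.** Given the past, each visit to $(h,s)$ is a fresh sample from the policy in use there. Hence, unless a counter stops early, each run of Refine is an initial segment of a run with independent samples. There are at most $SH(K+1)$ runs and at most as many counters. With probability $1-2\beta/3$, all counters are accurate, and Proposition 3.2 holds for every run that starts from a valid certificate.

On this event we show, by induction over updates, that the published intervals contain $V^\star$ and only shrink. While this is so, every stage problem has $\underline Q\le Q^\star\le\overline Q$. Moreover, a certificate or gap bound for an earlier stage problem remains valid for later ones. The initial certificates are valid, and any valid certificate has $|v-V_h^\star(s)|\le30\Gamma$. So a new certificate moves $v$ by at most $45\Gamma$. Since $45+103/2\le103$, the new interval lies inside the old one. This completes the induction. A successful run needs at least $\Gamma^{-2}$ visits, so levels stay above $1/(2K)$.

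The policy in use at $(h,s)$ always has gap at most $73\Gamma$ in the current stage problem. Therefore
$$\max_a(\overline Q\nu)_a\le V^\star_h(s)+73\Gamma\le v+103\Gamma .$$
Backward induction gives $V_h^{\dagger,\nu^k}\le\overline V_h$, and symmetrically $V_h^{\mu^k,\dagger}\ge\underline V_h$. Let $\Gamma_h^k(s)$ be the level during episode $k$, and put $Z_h=\sum_k\Gamma^k_h(s^k_h)$. Undoing the scaling of the rewards, $\mathrm{Regret}(K)\le206HZ_1$.

**Visits during Refine.** A run is repeated at the same level only after a value at step $h+1$ has changed. So each pair $(h,s)$ makes at most $O(S\iota)$ runs per level, and only one if $h=H$. Suppose the pair is visited $n_s$ times in all. Including the overshoot of the counters, its runs at level $\Gamma$ contribute to $Z_h$ at most
$$\Gamma\min\Big\{n_s,\ \widetilde O\Big(\frac{SAB}{\Gamma^2}+\frac{SAB^{1/3}}{\epsilon_0\Gamma}\Big)\Big\}\le\widetilde O\Big(\sqrt{SABn_s}+\frac{SAB^{1/3}}{\epsilon_0}\Big).$$
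Summing over levels and states gives $D_h=\widetilde O(S\sqrt{ABK}+S^2AB^{1/3}/\epsilon_0)$. For $h=H$ the same calculation gives $D_H=\widetilde O(\sqrt{SABK}+SAB^{1/3}/\epsilon_0)$.

**Visits during exploration.** An explorer is used only while its stage problem is current. At such a visit,
$$\frac{\Gamma^k_h(s_h^k)}{18}\le\mathbb E_\pi W\le206\,\mathbb E\big[\Gamma^k_{h+1}(s^k_{h+1})\mid\text{past},s_h^k\big].$$
By Fact A.4, with probability $1-\beta/3$ we have $Z_h\le D_h+C(Z_{h+1}+\iota)$ for all $h<H$. At step $H$ we have $W=0$, so there are no explorers and $Z_H\le D_H$. Unrolling the recursion proves the theorem. ∎

### B.6 Proof of Theorem 4.2

Notation in this subsection is local. We first treat matrix games. Let $n\le B/4$ be sufficiently large, and let $c_1$ be a small constant. Put
$$r=\lceil1/\epsilon\rceil,\quad N=4\lfloor c_1A\rfloor r,\quad K_0=\lfloor c_1nN\rfloor,\quad L=\lceil n^{1/3}\rceil,\quad\eta=\frac1{20L}.$$
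We show that the expected regret in the first $K_0\le An/\epsilon$ episodes is $\Omega(LN)=\Omega(An^{1/3}/\epsilon)$. The constants $C$ below do not depend on $c_1$.

**The game.** All users have the same deterministic payoff matrix $M$ with entries in $[-1,1]$. Rescaling to $[0,1]$ loses a factor of two. Columns outside $[n]$ pay $1$ in every row.

Draw a uniform permutation $\sigma$ of $[n]$, and a uniform injection $R$ from $[n]$ into the rows other than a fixed row $a_0$. For $b,x\in[n]$, set
$$M(a_0,b)=\eta-\mathbb 1\{b=1\},\qquad M(R(x),b)=\mathbb 1\{b=x\}-\mathbb 1\{b=\sigma(x)\}.$$
All other entries are zero. Let $b_1=1$ and $b_{j+1}=\sigma(b_j)$. Then
$$g(\nu):=\max_a(M\nu)_a\ge\max\Big\{0,\ \eta-\nu(b_1),\ \max_j\big[\nu(b_j)-\nu(b_{j+1})\big]\Big\}. \tag{12}$$

The value of the game is at most $\eta^2$. If the cycle through $1$ has length at most $1/\eta$, the min-player plays uniformly on it. Otherwise she puts mass $(\eta-j\eta^2)_+$ on $b_j$, which totals at most $1/2$, and spreads the rest uniformly over $[n]$. Hence
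$$\mathrm{Regret}(K_0)\ge\sum_{k\le K_0}g(\nu^k)-\eta^2K_0. \tag{13}$$

**What the agent can know.** We use the following terms.

- *Link* $x$ has ends $x$ and $\sigma(x)$, and cells $(R(x),x)$ and $(R(x),\sigma(x))$.
- A cell is *probed* once it has been played $r$ times.
- A column in $[n]$ is *warm* after $N/4$ plays and *hot* after $N$ plays.
- A link is *exposed* once one of its cells is probed or one of its ends is hot.
- A column is *marked* once it is warm or is an end of an exposed link.

Let $\mathcal F_t$ record the actions through episode $t+1$, and the ends and rows of the links exposed by the end of episode $t$. Let $\tau_j$ be the first time at which links $b_1,\dots,b_j$ are all exposed. Let $\tau^\star$ be the first time at which more than $n/2$ columns are marked. These times are $\infty$ if they do not occur by $K_0$. Let $\mathcal D$ be the event that $b_1,\dots,b_{L+1}$ are distinct, so $\mathbb P(\mathcal D^c)=L/n$.

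Take two configurations $(\sigma,R)$ that are consistent with $\mathcal F_t$ and differ by replacing at most two links. Their matrices differ in at most eight cells, none of them probed. So fewer than $8/\epsilon$ of the first $t$ users played a cell where the matrices differ. The probability of the recorded actions depends only on the payoffs observed by those $t$ users. By trace privacy applied to one affected user at a time, the two posterior weights are within a factor $e^8$. This has two consequences.

First, if link $x$ is unexposed at time $t$, then for every row $a$,
$$\mathbb P(R(x)=a\mid\mathcal F_t,\sigma)\le C/A. \tag{14}$$
Indeed, neither end is hot, so each end has fewer than $4c_1A$ probed cells. The link can therefore be placed in any of at least $A-n-8c_1A\ge A/2$ rows and remain unexposed.

Second, if $j\le L$ and $t<\min\{\tau_j,\tau^\star\}$, then for every column $b$,
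$$\mathbb P(b_{j+1}=b,\ \mathcal D\mid\mathcal F_t)\le C/n. \tag{15}$$
To see this, let $b_i$ be the first unexposed link on the path. Then $i\le j$, and $\mathcal F_t$ determines both $i$ and $b_i$. Take a configuration in the event, and choose an unmarked column $x\notin\{b_1,\dots,b_{j+1}\}$. There are at least $n/4$ choices. Exchange $\sigma(b_i)$ and $\sigma(x)$, and give the two new links rows that leave them unexposed. There are at least $A^2/4$ ways to choose the rows.

The new permutation $\sigma'$ determines $x=\sigma'^{-(j+1-i)}(b)$, and hence determines $\sigma$. So each new configuration arises from at most $A^2$ old ones. Double counting proves (15).

**Bad events are rare.** Call a probe *lucky* if its cell belongs to a previously unexposed link. A column is an end of at most two links, so by (14) each probe is lucky with conditional probability at most $C/A$. There are at most $K_0/r\le4c_1^2An$ probes and at most $4c_1n$ warm columns. Thus the expected number of marked columns is at most $Cc_1n$, and $\mathbb P(\tau^\star\le K_0)\le Cc_1$.

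Let $\mathcal E_j$ be the event that $b_{j+1}$ is marked strictly before $\tau_j$. Apply (15) at the stopping time when each column $b$ is marked, and sum over $b$. This gives $\mathbb P(\mathcal E_j)\le Cc_1+L/n$.

Let $\mathcal E_j'$ be the event that link $b_j$ is exposed by a lucky probe strictly after $\tau_{j-1}$. From time $\tau_{j-1}$ on, $b_j$ is known. At most $4c_1A$ probes are made in column $b_j$ until it is hot, and each hits the link with probability at most $C/A$. By (14) and (15), a probe in another column hits the link with probability at most $C/(An)$, on $\mathcal D$ and before $\tau^\star$. So $\mathbb P(\mathcal E'_j)\le Cc_1+L/n$ as well.

Choose $c_1$ small and then $n$ large, so that $\mathcal E_j$, $\mathcal E_j'$ and $\mathcal D^c$ each have probability at most $1/100$.

**Each link has a cost.** Fix $2\le j\le L$. Suppose that $\tau_j\le K_0$, that $\mathcal D$ holds, and that none of $\mathcal E_{j-1},\mathcal E_j,\mathcal E_j'$ occurs. Then $b_j$ has at most $N/4$ plays at time $\tau_{j-1}$, and $b_{j+1}$ has at most $N/4$ plays at time $\tau_j$. Also, link $b_j$ is exposed exactly at time $\tau_j$.

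We must have $\tau_j>\tau_{j-1}$. Otherwise link $b_j$ would be exposed in episode $\tau_{j-1}$ by a probe in a column that is not hot. Such a play exposes no other link, which contradicts the definition of $\tau_{j-1}$.

Since $\mathcal E'_j$ does not occur, $b_j$ is hot at time $\tau_j$. During $(\tau_{j-1},\tau_j]$, column $b_j$ is therefore played at least $N/2$ more times than $b_{j+1}$.

Let $\mathcal W_j$ be the set of episodes $k\le K_0$ in $(\tau_{j-1},\tau_j]$ that begin with $b_{j+1}$ not warm. Let $Y_j$ be the number of plays of $b_j$ in $\mathcal W_j$ minus the number of plays of $b_{j+1}$. Always $Y_j\ge-N/4$, and on the event above $Y_j\ge N/2$. The sets $\mathcal W_j$ are disjoint, and membership of $k$ is determined by $(\sigma,R)$ and the earlier actions. So (12) gives
$$\mathbb E\sum_kg(\nu^k)\ge\sum_{j=2}^L\mathbb EY_j .$$

**Two cases.** Suppose $\mathbb P(\tau_L\le K_0)\ge3/4$. Then $Y_j\ge N/2$ with probability at least $2/3$, so $\mathbb EY_j\ge N/4$. Since $\eta^2K_0\le c_1LN/400$, inequality (13) gives expected regret at least $LN/8$.

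Otherwise, since $\mathbb P(\mathcal E_L)\le1/100$, column $b_{L+1}$ never becomes warm with probability at least $1/5$. Telescoping (12) gives $(L+1)g(\nu)\ge\eta-\nu(b_{L+1})$. Summing until $b_{L+1}$ becomes warm, we get for large $n$
$$(L+1)\,\mathbb E\sum_kg(\nu^k)\ge\frac{\eta K_0}5-\frac N4\ge\frac{\eta K_0}6 .$$
Thus $\mathbb E\sum_kg(\nu^k)\ge2\eta^2K_0$, and (13) gives expected regret at least $\eta^2K_0=\Omega(LN)$.

**States and horizon.** Take $n=\lfloor\min\{B,\epsilon K/(SA)\}/4\rfloor$. Place independent copies of the game at the $S$ states, and draw the initial state uniformly. Since $K_0\le K/(4S)$, each state is visited at least $K_0$ times with probability at least $1/2$. Condition on all initial states and on the games at the other states. The recommendations at a given state then come from a trace private agent for its matrix game. Summing over states proves the bound for $H=1$.

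For $H\ge3$, let a fixed initial state lead to a uniformly random one of these $S$ states. The payoffs take five known values. Encode each payoff by a transition to an absorbing state that pays this value at each of the remaining $H-2$ steps. This multiplies the expected regret by $H-2$. ∎

## Appendix C. Missing proofs in Section 5

**Proof of Theorem 5.1.** In the variant, $L=O(\iota^2)$ and $u^t_{xi}\le121$ always. By Lemma B.1, adding or deleting a sample with label $(a,b)$ changes the log-likelihood of a run by at most
$$\mathcal L(a,b)=C\iota^2\gamma\,\frac{p_ap_b}{AB\,\pi_0(a,b)}\sum_{t\ge1}\omega_t(a,b).$$
Since $U=1$, we have $\sum_ap_au^t_a\le1$ and $\sum_bp_bu^t_b\le1$. Hence $\sum_{a,b}p_ap_b\,\omega_t(a,b)\le A+B+1$. For every sequence of solutions, therefore,
$$\max_{a,b}\mathcal L(a,b)\le C\iota^6\gamma\le1,\qquad\mathbb E_{\pi_0}\mathcal L\le C\iota^4\gamma/B\le\epsilon_0. \tag{16}$$

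*Privacy.* Fix $k$, and remove the prescription $d^k$ from the transcript of Appendix B.5. What remains determines $\pi^k$ and, given the other users' data, their trajectories. Its density equals
$$F_0\cdot\mathbb E_{d^k\sim\pi^k}\prod_{h=1}^HR_h .$$
Here $F_0$ is the density computed with the visits of user $k$ deleted, and $R_h$ is the factor by which the visit at step $h$ changes it.

If $(h,s_h^k)$ is collecting a batch, then its policy is $\pi_0$ and $|\log R_h|\le\epsilon_0+\mathcal L(a^k_h,b^k_h)$. Otherwise $R_h=1$. Average over the actions in the order $h=H,\dots,1$. By (16), Jensen's inequality and the bound $e^x\le1+2x$ on $[0,1]$, the expectation lies in $[e^{-2H\epsilon_0},e^{3H\epsilon_0}]$. Since $F_0$ does not depend on user $k$, the agent is $5H\epsilon_0$-JDP, and hence $\epsilon$-JDP.

*Regret.* Fix a batch size $M'\in[M_0,M_0+C\iota/\epsilon_0]$, and consider the run on the first $M'$ samples of an independent stream. The proof of Lemma B.3 applies with $\epsilon_1=2C\iota^6\gamma$. Dividing by $M_0$ instead of $M'$ adds a bias of at most
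$$\frac{M'-M_0}{M_0}\cdot\frac2{\theta\Gamma}\le\frac{C\iota\gamma}{AB\epsilon_0}.$$
So $\|e^t\|_\infty$ is again at most a small constant. A union bound over $M'$ covers the actual batch size.

The induction in Appendix B.4 is unchanged, because $\sqrt{u^{t-1}}\le\sqrt{73}<9$. Proposition 3.2 therefore holds with
$$M_0=\widetilde O\Big(\frac{AB}{\Gamma^2}+\frac A{\epsilon_0\Gamma}\Big)$$
samples. The regret analysis of Appendix B.5 now applies with $A$ in place of $AB^{1/3}$. ∎

**Proof of Theorem 5.2.** By the last step of Appendix B.6, it suffices to treat one matrix game with $K_0=\lfloor B^2/(10\epsilon)\rfloor$ episodes.

Draw $z$ uniformly from $\{0,1\}^B$, and let $\bar z$ be the average of its coordinates. Draw independent $\zeta_k\sim\mathrm{Bernoulli}(1/B)$. User $k$ has payoff $\frac12(\mathbb 1\{a\ne b\}+\zeta_kz_a)$ in each row $a\le B$, and payoff $0$ in the other rows. The strategy $\nu^\star(b)=(1+z_b-\bar z)/B$ equalizes the first $B$ rows. So the duality gap of any pair $(\mu,\nu)$ is at least
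$$\frac12\max_b\big(\nu^\star(b)-\nu(b)\big)\ge\frac{\|\nu-\nu^\star\|_1}{4B}.$$

Suppose the expected regret is at most $K_0/(100B)$. Let $G=\{k:\zeta_k=1\}$. Let $\hat\nu(b)$ be the number of users outside $G$ who were given column $b$, divided by $K_0$. By convexity and the orthogonality of martingale increments,
$$\mathbb E\|\hat\nu-\nu^\star\|_1\le\frac1{25}+\sqrt{\frac B{K_0}}+\frac1B .$$
Estimate $z_b$ by $\mathbb 1\{\hat\nu(b)>1/B\}$. When $\bar z\in[1/4,3/4]$, each error contributes at least $1/(4B)$ to $\|\hat\nu-\nu^\star\|_1$. So for large $B$ the expected fraction of errors is at most $1/4$. Fano's inequality, applied to each bit, gives $I(z;\hat\nu)\ge0.13B$ nats.

On the other hand, fix $G$ and apply JDP to its members one at a time. The law of the actions outside $G$ is within a factor $e^{\epsilon|G|}$ of their law when all $\zeta_k=0$. The latter law does not depend on $z$. Since $G$ is independent of $z$,
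$$I(z;\hat\nu)\le\epsilon\,\mathbb E|G|=\epsilon K_0/B\le0.1B .$$
This is a contradiction. Hence the expected regret exceeds $K_0/(100B)=\Omega(B/\epsilon)$. ∎
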